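# Stochastic Gradient MCMC with Stale Gradients and Matched Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stale gradients bias asynchronous stochastic gradient MCMC, and the standard accuracy bounds lose through staleness what they gain from extra workers. We determine when this bias can be removed by changing only the injected noise. In the limit of many workers, a target-independent noise that preserves every smooth posterior exists if and only if the Fourier transform of the staleness law has nonnegative real part. This holds for workers with exponential service times. For finitely many such workers and a posterior with a log-Sobolev inequality, we obtain a linear speedup in the bias bound. It lasts until the number of gradients per worker is linear in the condition number and logarithmic in the accuracy. A fixed latency violates the condition. Even so, we prove that every linear gradient method, with any fixed staleness and momentum, has one noise that makes it exact on all Gaussians on which it is stable. For Langevin dynamics with staleness $\tau$, it suffices to use each Gaussian draw twice, $2\tau+1$ steps apart. On general smooth targets on the torus, this lowers the staleness bias at step size $h$ from $\tau h$ to $(\tau h)^2$.

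## 1 Introduction

Bayesian models are often fitted to data sets too large to read at every iteration. Stochastic gradient MCMC (SG-MCMC) handles them by combining minibatch gradients with injected Gaussian noise [2, 3]. To go faster, one lets $W$ workers compute gradients without waiting for one another. Each gradient then reaches the server about $W$ updates after its parameter was read. It is *stale*.

Chen, Ding, Li, Zhang and Carin [1] analyzed this setting. Let $\bar\phi$ be the posterior average of a function $\phi$, and let $\hat\phi_L=\frac1L\sum_{l<L}\phi(\theta_l)$ be the sample average. For a first-order integrator with step size $h$ and staleness at most $\tau$, their bias and mean squared error (MSE) bounds are

$$
|\mathbb E\hat\phi_L-\bar\phi|=O\Big(\frac1{Lh}+h+\tau h\Big),\qquad
\mathbb E(\hat\phi_L-\bar\phi)^2=O\Big(\frac1{Lh}+h^2+\tau^2h^2\Big). \tag{1}
$$

Using $W$ workers multiplies $L$ by $W$ but makes $\tau\approx W$. After optimizing $h$, the two effects cancel, and the accuracy does not improve.

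The term $\tau h$ is real (Section 5). However, it comes from pairing a delayed force with white noise, which is calibrated for a force that acts at once. We therefore ask which delayed gradient methods can be made exact samplers by a noise that knows nothing about the target.

1. **All targets.** In the many-worker limit, such a noise exists exactly when the staleness law is *passive*, meaning that its Fourier transform has nonnegative real part. The noise is explicit, and $\tau h$ need not be small (Theorems 1 and 2).
2. **Finitely many workers.** With this noise, the mean staleness in the leading bias term is replaced by the distance from the staleness law to a passive law (Theorem 3). For exponential service times this gives a linear speedup in bias, without convexity (Corollary 7).
3. **All linear methods.** On Gaussian targets passivity is unnecessary. Every linear gradient method has a noise that makes it exact throughout its stability region (Theorem 5). For constant staleness the noise has two terms, and it replaces $\tau h$ by $(\tau h)^2$ in (1) for general smooth targets on the torus (Theorem 6).

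None of these changes needs an extra gradient, a Hessian or an acceptance test.

**Related Work.** Later analyses of stale-gradient samplers [4, 5] keep white noise and treat staleness as an error. Mitliagkas et al. [6] observed that geometric staleness acts as momentum. An, Lu and Ying [7] and Zhu and Ying [8] model asynchronous SGD by a kinetic Langevin equation. These three papers are the closest to our exponential case, though they concern optimization.

Matching noise to memory is the fluctuation–dissipation principle [9]. It underlies heat-bath models [10] and colored-noise thermostats [11], and the sufficiency half of Theorem 1 adapts it to a delayed force. The energy inequality for passive kernels is classical [12]. Ma, Chen and Fox [13] classify the Markov diffusions with a given stationary law.

For $\tau=0$, the scheme of Theorem 6 is that of Leimkuhler and Matthews, whose accuracy is known [14, 15]. Fox and Parker [16] turn linear solvers into Gaussian samplers, using noise that depends on the precision matrix. Parallel Picard samplers [17, 18] use synchronized rounds and evaluate each part of a path repeatedly. Our samplers evaluate it once.

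## 2 Stochastic Gradient MCMC with Stale Gradients

The target is $\pi\propto e^{-U}$ on $\mathbb R^d$. We call $U$ *admissible* if $\nabla U$ is Lipschitz and $e^{-U}$ is integrable. Job $j\ge0$ reads $\theta_j$ and computes a stochastic gradient $g_j=\nabla\tilde U_j(\theta_j)$. The server applies it in step $j+\tau_j$:

$$
\theta_{l+1}=\theta_l-h\sum_{j:\,j+\tau_j=l}g_j+G_{(l+1)h}-G_{lh}. \tag{2}
$$

Here $G$ is the accumulated injected noise. Stochastic gradient Langevin dynamics (SGLD) takes $G=\sqrt2B$, with $B$ a Brownian motion.

**Assumption 1.** $U$ is admissible and $\nabla U$ is $\beta$-Lipschitz. The random fields $\nabla\tilde U_j$ are i.i.d. and unbiased, with $\mathbb E|\nabla\tilde U_j(x)-\nabla U(x)|^2\le\sigma^2$ for all $x$. The start $\theta_0\sim\mu_0$, the fields, the delays and $G$ are independent. The delays follow one of two models.

- *Independent delays.* The $\tau_j$ are i.i.d. on $\{0,1,\dots\}$.
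- *$W$ memoryless workers.* In step $l$ there are $W$ jobs in flight, including job $l$, and a uniformly chosen one is applied. Initially $W-1$ of them are placeholders that return zero.

The second model describes identical workers with exponential service times.

Let $h\to0$ while the law of $h\tau_j$ tends to $\nu$, and write $F(t)=\nu([0,t])$. Averaging (2) over the delays leads to the *many-worker limit*

$$
Y_t=Y_0+G_t-\int_0^tF(t-r)\,\nabla U(Y_r)\,dr. \tag{3}
$$

In (3) we allow any *kernel*, that is, any finite signed measure $\nu$ on $[0,\infty)$ of total mass one. This also covers momentum and linear extrapolation of gradients. By Gronwall's lemma, (3) has a unique continuous solution, which depends continuously on $Y_0$ and $G$.

## 3 Stochastic Gradient MCMC with Matched Noise

### 3.1 The matched noise

Let $\hat\nu(\omega)=\int e^{-i\omega t}\nu(dt)$. We call $\nu$ **passive** if $\operatorname{Re}\hat\nu(\omega)\ge0$ for all real $\omega$.

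The **matched noise** of a passive kernel is the centered Gaussian process $G$ with $G_0=0$, independent coordinates and stationary increments, whose derivative has spectral density $2\operatorname{Re}\hat\nu$. Equivalently, each coordinate satisfies

$$
\operatorname{Var}(G_{t+u}-G_u)=2\Lambda(t),\qquad \Lambda(t)=\int_0^tF(r)\,dr. \tag{4}
$$

If $\nu$ has a density, the autocovariance of the injected noise at lag $t$ equals that density at $|t|$. For $\nu=\delta_0$ we recover $\sqrt2B$.

The transform $1/(1+i\omega s)$ of an exponential law lies in the convex set $\{z:|z|^2\le\operatorname{Re}z\}$. Hence every mixture of exponential laws, including heavy-tailed ones, is passive and satisfies $|\hat\nu|^2\le\operatorname{Re}\hat\nu$. For a single exponential law, the server stores one extra vector.

> **Algorithm 1. Server for $W$ memoryless workers.** Set $s=Wh$ and draw $v\sim N(0,I/s)$. Repeat:
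> 1. Receive a gradient $g$ from a worker.
> 2. Advance $dv=-s^{-1}v\,dt+\sqrt2\,s^{-1}dB$ for time $h$, and let $\zeta=\int v\,dt$ over that time. This is one joint Gaussian draw.
> 3. Set $\theta\leftarrow\theta-hg+\zeta$, and send $\theta$ to that worker.

A kernel with $F(t)=o(t)$ as $t\downarrow0$ is never passive. Otherwise (4) would give $\|G_t\|_{L^2}\le n\|G_{t/n}\|_{L^2}\to0$ for every $t$, although $F$ tends to one at infinity. This excludes any positive minimum latency. It also excludes stale stochastic gradient Hamiltonian Monte Carlo (SGHMC) when the delay law has no atom at zero, since its kernel is that law convolved with an exponential.

### 3.2 Convergence analysis

**Exactness.** The first theorem identifies the methods that noise can turn into exact samplers. They are the methods that never climb above their starting value.

**Theorem 1.** *For a kernel $\nu$, the following are equivalent.*

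*(a) $\nu$ is passive.*

*(b) For every admissible $U$, every solution of (3) with $G=0$ satisfies $U(Y_t)\le U(Y_0)$ for all $t$.*

*(c) In each dimension there is a continuous random process $G$, not depending on $U$, with the following property. For every admissible $U$, if $Y_0\sim\pi$ is independent of $G$, then $Y_t\sim\pi$ for all $t$.*

*When these hold, the matched noise works in (c).*

The noise in (c) need not be Gaussian or have stationary increments. One might hope that exactness only after burn-in is easier to achieve. For Gaussian noise with short memory, it is not.

**Theorem 2.** *Let $d=1$ and $Y_0=G_0=0$. Let $G$ be centered Gaussian with stationary increments, and let $c$ be the covariance measure of its derivative. Assume that $|\nu|$ and $|c|$ have a finite exponential moment. Suppose that $Y_t$ converges in law to $\pi$ for*

$$U(x)=\tfrac\lambda2x^2+\epsilon\cos x\quad\text{and}\quad U(x)=\tfrac\lambda2x^2+\epsilon\sin x,$$

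*for all small $\lambda>0$ and all $|\epsilon|<\epsilon_0(\lambda)$. Then $\nu$ is passive and $G$ is its matched noise.*

**Bias.** We return to the discrete algorithm. A *test function* is a $\sqrt\beta$-Lipschitz function with $|\phi|\le1$. Write $\mathcal W_p$ for the Wasserstein distance, and put

$$D=d+\mathrm{KL}(\mu_0\|\pi),\qquad\bar\tau=1+\mathbb E\tau_0,\qquad T=Lh.$$

**Theorem 3.** *Let Assumption 1 hold. Let $\nu$ be a probability kernel with $|\hat\nu|^2\le A\operatorname{Re}\hat\nu$. Drive (2) and (3) by its matched noise, with $Y_0=\theta_0$. Define*

$$
m=\mathcal W_1\big(\mathrm{law}(h\tau_0),\nu\big),\qquad
\eta=\beta m\sqrt D+\sqrt{h(1+\beta h\bar\tau)(\beta D+\sigma^2)}.
$$

*Then for every test function, every $l\le L$ and every $t\in[lh,(l+1)h]$,*

$$
|\mathbb E\phi(\theta_l)-\mathbb E\phi(Y_t)|\le16\big(1+\sqrt{A\beta T}\big)\eta .
$$

By Theorem 1, $Y$ has no error other than that of its start. White noise corresponds to $\nu=\delta_0$ and gives $m=h\,\mathbb E\tau_0$, which is the staleness term in (1). Matching $\nu$ to the delays removes this term, and the bound then tends to zero with $h$ even when $h\bar\tau$ is held fixed.

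**Corollary 4.** *In Theorem 3, suppose also that $U$ is $\alpha$-strongly convex and that $\nu$ has mean at most $1/(2\beta)$. Then*

$$
|\mathbb E\hat\phi_L-\bar\phi|\le\sqrt{\frac{\beta}{\alpha T}}\;\mathcal W_2(\mu_0,\pi)+16\big(1+\sqrt{A\beta T}\big)\eta .
$$

Only the mean staleness enters, so the delays may be unbounded and heavy-tailed.

### 3.3 Extension to fixed latency and momentum

For kernels that are not passive, we ask for exactness on Gaussians, the usual large-sample approximation to a posterior. This is always possible, and at a positive step size.

A *linear gradient method* is a recursion

$$
\sum_{i=0}^k a_i\theta_{l+i}=-h\sum_{i=0}^{k-1}b_i\nabla U(\theta_{l+i})+\sqrt h\,\zeta_l \tag{5}
$$

with real coefficients and $a_k=1$, whose polynomials $a(z)=\sum a_iz^i$ and $b(z)=\sum b_iz^i$ satisfy $a(1)=0$ and $b(1)>0$. Examples are SGLD, the SGHMC update of [1] and Nesterov's method with constant momentum, each with any fixed staleness.

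The method is *stable* on a Gaussian target if, for every eigenvalue $\lambda$ of $\nabla^2U$, all roots of $a+h\lambda b$ lie in the open unit disc. This says that the noiseless method converges to the mode from every start.

**Theorem 5.** *Every linear gradient method has a centered stationary scalar Gaussian sequence, depending only on $a$ and $b$, with the following property. Let the coordinates of $\zeta$ be independent copies of it. Then, in every dimension, for every $h$ and every Gaussian target on which the method is stable, the stationary solution of (5) has marginal law exactly $\pi$. This solution is ergodic, and every other solution approaches it at the rate of the noiseless method.*

Thus one noise corrects all curvatures at once, without knowing any of them. The proof constructs its spectrum from the hitting distribution of a Brownian motion in four dimensions.

For SGLD with constant staleness $\tau$ there is a two-term solution. With independent $\xi_l\sim N(0,I)$, and with terms of negative index set to zero, let

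$$
\theta_{l+1}=\theta_l-h\,g_{l-\tau}+\sqrt{h/2}\,\big(\xi_l+\xi_{l-2\tau-1}\big). \tag{6}
$$

**Theorem 6.** *(i) With exact gradients, (6) converges in law to $\pi$ for every Gaussian target on which it is stable.*

*(ii) Let $U$ and $\phi$ be smooth functions on the torus. Let the fields $\nabla\tilde U_j$ be i.i.d., unbiased and uniformly bounded. Then, with $C$ independent of $L$, $h$ and $\tau$,*

$$
|\mathbb E\hat\phi_L-\bar\phi|\le C\Big(\frac1{Lh}+h+\tau^2h^2\Big),\qquad
\mathbb E(\hat\phi_L-\bar\phi)^2\le C\Big(\frac1{Lh}+h^2+\tau^4h^4\Big).
$$

Stability in (i) means $h\lambda_{\max}<2\sin\frac{\pi}{4\tau+2}$ [22].

## 4 Applications to Distributed SG-MCMC Systems

**Memoryless workers.** The log-Sobolev inequality with constant $\alpha$ states that $\mathrm{KL}(\mu\|\pi)\le\mathrm{FI}(\mu\|\pi)/(2\alpha)$, where FI is the relative Fisher information. Put

$$\kappa=\beta/\alpha,\qquad H_0=\mathrm{KL}(\mu_0\|\pi)+\mathrm{FI}(\mu_0\|\pi)/(4\beta).$$

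**Corollary 7.** *Run Algorithm 1 under Assumption 1, with $W$ memoryless workers and $\beta h\le1$. There is a universal $C$ such that the following hold for every test function.*

*(i) If $\pi$ satisfies the log-Sobolev inequality and $Wh\le1/(8\beta)$, then*

$$
|\mathbb E\phi(\theta_L)-\bar\phi|\le2\sqrt{H_0}\,e^{-\alpha T/10}+C\sqrt{(1+\beta T)\,h\,(\beta D+\sigma^2)}.
$$

*(ii) If $U$ is $\alpha$-strongly convex, with bounded derivatives of each order at least two, and $Wh\le1/\alpha$, then*

$$
|\mathbb E\phi(\theta_L)-\bar\phi|\le2\sqrt{H_0}\,e^{-\alpha T/52}+C\sqrt{\kappa(1+\beta T)\,h\,(\beta D+\sigma^2)}.
$$

Neither bound contains $W$. Let $\ell=\log(e+H_0/\varepsilon^2)$. In (i), bias $\varepsilon$ takes

$$L=O\big(\kappa^2\ell^2(D+\sigma^2/\beta)/\varepsilon^2\big)$$

gradients in total, for every $W$ from $1$ to $\lfloor1/(8\beta h)\rfloor$. At the upper end, each worker computes $O(\kappa\ell)$ gradients on average. In (ii) the total is larger by a factor $\kappa$, and the number per worker falls to $O(\ell)$, with no condition number.

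The speedup is measured against the same bound at $W=1$. The counts per worker are not counts of synchronous rounds, since exponential service times can be arbitrarily short. Averaging $\phi(\theta_L)$ over $S$ independent servers gives MSE at most $\varepsilon^2+1/S$ in the same time.

**Bounded staleness.** Suppose, as in [1], that we know only $\tau_j\le\tau$. The server can hold each gradient until its age is exactly $\tau$ and then run (6). This works even for adversarial delays. By Theorem 6, the serial rate $L^{-1/2}$ for the bias is kept for $\tau\le L^{1/4}$, and the serial rate $L^{-2/3}$ for the MSE is kept for $\tau\le L^{1/6}$. The bounds (1) keep these rates only for bounded $\tau$.

Alternatively, the server can make the gradients *more* stale. Let $E_j$ be independent exponential variables of mean $s=1/(8\beta)$. Hold job $j$ until age $\max(\tau,\lfloor E_j/h\rfloor)$, and match the noise to the law of $E_j$. Then

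$$m\le h+\mathbb E(\tau h-E_j)_+\le h+\frac{(\tau h)^2}{2s}.$$

In Theorem 3, the term $\beta\tau h\sqrt D$ becomes $(\beta h+4(\beta\tau h)^2)\sqrt D$. This needs only a Lipschitz gradient.

## 5 Worked Examples

We report no experiments. Two cases with $U(x)=\lambda|x|^2/2$ can be checked by hand, one coordinate at a time.

**Exponential staleness with mean $s$.** With white noise, (3) becomes

$$dY=V\,dt+\sqrt2\,dB,\qquad s\,dV=-(V+\lambda Y)\,dt.$$

Stationarity of $Y^2$, $V^2$ and $YV$ gives in turn $\mathbb EYV=-1$, $\mathbb EV^2=\lambda$ and $\mathbb EY^2=1/\lambda+s$. So the staleness term in (1) is attained. In dimension $d$, the law of $|Y|$ has an error of order one once $\lambda s\gtrsim d^{-1/2}$. With matched noise the variance is $1/\lambda$ for every $s$.

**Staleness one.** Let $x=h\lambda<1$. Driven by unit white noise, the recursion $\theta_{l+1}=\theta_l-x\theta_{l-1}+\xi_l$ has variance and lag-three correlation

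$$\gamma_0=\frac{1+x}{x(1-x)(2+x)},\qquad\rho_3=\frac{1-2x-x^2}{1+x}.$$

Stale SGLD has variance $2h\gamma_0$, which is $2.4/\lambda$ at $x=1/2$ and diverges as $x\to1$. Scheme (6) has variance $h\gamma_0(1+\rho_3)=1/\lambda$ throughout.

## 6 Conclusion

Whether noise can remove the staleness bias depends on the shape of the staleness law. In the many-worker limit, passive laws admit exact sampling of every smooth posterior, however large the delays, and no other laws do. On Gaussians, every stable linear gradient method can be made exact.

For fixed latency and non-Gaussian targets we obtain second-order accuracy, and we do not claim that this order is optimal. Without convexity, our explicit mixing rates cover exponential kernels only.

---

# Supplementary Material

For a random vector, $\|X\|=(\mathbb E|X|^2)^{1/2}$. We set $F=0$ on the negative axis. Symbols introduced in an appendix are local to it.

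## A Proof of Theorem 1

**(a) implies (c).** Let $G$ be the matched noise. Fix $T$ and a mesh $\delta=T/n$, and let $G^\delta$ be the piecewise linear interpolation of $G$. Factoring the covariance matrix of the $n$ slopes, we can write $\dot G^\delta_t=Q_0b(t)$. Here $Q_0$ is a $d\times n$ standard Gaussian matrix, and $b(t)\in\mathbb R^n$ is deterministic and constant on each cell. Consider

$$
\dot y=Q\,b(t),\qquad\dot Q=-\nabla U(y)\,b(t)^\top,\qquad y_0=Y_0 .
$$

This Lipschitz vector field is divergence-free and conserves $U(y)+\frac12|Q|_F^2$. Its flow therefore preserves $\pi\otimes N(0,I)$, so $y_T\sim\pi$.

Eliminating $Q$ gives

$$
y_t=Y_0+G^\delta_t-\int_0^tF^\delta(t,r)\nabla U(y_r)\,dr,\qquad F^\delta(t,r)=\int_r^tb(u)\cdot b(r)\,du .
$$

The number $F^\delta(t,r)$ is the covariance, in one coordinate, of $G_t^\delta-G_r^\delta$ and $\dot G^\delta_r$. Let $r$ lie in a cell $[p,p+\delta)$ and let $t\ge p+\delta$ be a grid point. Polarizing (4) gives

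$$
F^\delta(t,r)=\frac1\delta\int_p^{p+\delta}F(t-u)\,du+\Big(1-\frac{2(r-p)}\delta\Big)\frac{\Lambda(\delta)}\delta .
$$

For other $t$, $F^\delta$ is obtained by linear interpolation, starting from $F^\delta(r,r)=0$. Thus $|F^\delta|\le2\sup|F|$. Also, at grid points $t$, the difference $F^\delta(t,r)-F(t-r)$ integrates to zero over each cell in $r$. Hence for every continuous $f$,

$$\sup_{t\le T}\Big|\int_0^t\big(F^\delta(t,r)-F(t-r)\big)f(r)\,dr\Big|\to0\qquad(\delta\to0).$$

Take $f=\nabla U(Y)$. Since $G^\delta\to G$ uniformly, Gronwall's lemma gives $y_T\to Y_T$ almost surely. So $Y_T\sim\pi$.

**(c) implies (b).** An admissible $U$ is bounded below, because $\int e^{-U}\ge(2\pi/\beta)^{d/2}e^{-U(x)}$ for each $x$. So $NU(\cdot/\sqrt N)$ is admissible for $N\ge1$. Apply (c) to it and rescale space. Equation (3) with potential $U$ and noise $G/\sqrt N$ then preserves $\pi_N\propto e^{-NU}$.

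Suppose a noiseless solution has $U(y_t)>U(y_0)$. Choose balls $B_0$ and $B_1$ centered at $y_0$ and $y_t$, with $\inf_{B_1}U>\sup_{B_0}U$. After shrinking $B_0$, every solution that starts in $B_0$ with uniformly small noise lies in $B_1$ at time $t$. For large $N$, the noise $G/\sqrt N$ is that small with probability at least $1/2$. Thus $\pi_N(B_1)\ge\pi_N(B_0)/2$. But $\pi_N(B_1)/\pi_N(B_0)\to0$, a contradiction.

**(b) implies (a).** Suppose $\nu$ is not passive. By Plancherel's theorem, there is a real, continuous, compactly supported $g$ with

$$q(g):=\int g\,(\nu*g)\,dt<0.$$

Since $F\to1$, there is $t_0$ such that $F\ge1/2$ on $[t_0,\infty)$ and $\Lambda\le\Lambda(t_0)$ on $[0,t_0]$. Translate $g$ and perturb it slightly, so that $g=\gamma\circ\Lambda$ with $\gamma\in C_c^\infty((\Lambda(t_0),\infty))$ and still $q(g)<0$.

Define a path in $\mathbb R^2$ by

$$y_t=\Big(-\int_0^tF(t-r)g(r)\,dr,\ \epsilon\Lambda(t)\Big).$$

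Its first coordinate is Lipschitz and vanishes on $[0,t_0]$. It therefore equals $\chi(\Lambda(t))$ for a Lipschitz function $\chi$. Put

$$
U(x_1,x_2)=-\epsilon x_2+x_1\gamma(x_2/\epsilon)-\int_0^{x_2/\epsilon}\gamma'(u)\chi(u)\,du .
$$

Then $\nabla U$ is locally Lipschitz and $\nabla U(y_t)=(g(t),-\epsilon)$. So $y$ solves (3) with $G=0$. For $T$ beyond the support of $g$,

$$U(y_T)-U(y_0)=-q(g)-\epsilon^2\Lambda(T),$$

which is positive for small $\epsilon$. A smooth cutoff to $|x|^2$ outside a ball containing $y_{[0,T]}$ makes $U$ admissible. This contradicts (b). ∎

## B Proof of Theorem 2

Let $N(z)=\int e^{-zt}\nu(dt)$ and $\Sigma(z)=\int e^{-zt}c(dt)$. Choose $\vartheta>0$ so that $|\nu|$ and $|c|$ integrate $e^{3\vartheta|t|}$. We must show that $\Sigma(z)=N(z)+N(-z)$.

**The linear equation.** Put $\Delta(z)=z+\lambda N(z)$. For small $\lambda$, Rouché's theorem shows that $\Delta$ has exactly one zero in $\operatorname{Re}z\ge-\vartheta$. It is real and simple. Write it as $-r$, so that $r=\lambda N(-r)=\lambda+O(\lambda^2)$.

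Let $K$ have Laplace transform $1/\Delta$, and let $R=\nu*K$. On the line $\operatorname{Re}z=-\vartheta$ we have $1/\Delta-1/z=O(\lambda/|z|^2)$. Moving the inversion contour to this line gives, with $a=1/\Delta'(-r)=1+O(\lambda)$,

$$
K(t)=ae^{-rt}+O(\lambda e^{-\vartheta t}),\qquad\lambda R(t)=are^{-rt}+O(\lambda e^{-\vartheta t}). \tag{7}
$$

For $\epsilon=0$, the solution of (3) is $X_t=\int_0^tK(t-u)\,dG_u$. As $t\to\infty$, $\lambda\operatorname{Cov}(X_t,X_{t-u})$ tends to $\rho(u)=\lambda(k*c)(u)$, where

$$
k(u)=\int_0^\infty K(v)K(v+|u|)\,dv=\frac{ae^{-r|u|}}{\Delta(r)}+O(\lambda e^{-\vartheta|u|}).
$$

We have $\Delta(r)=\lambda(N(r)+N(-r))$. For $u\ge0$ we also have $\int e^{-r|u-v|}c(dv)=\Sigma(r)e^{-ru}+O(re^{-\vartheta u})$. Therefore

$$
\rho(u)=aMe^{-ru}+O(\lambda e^{-\vartheta u}),\qquad M=\frac{\Sigma(r)}{N(r)+N(-r)}. \tag{8}
$$

Exactness at $\epsilon=0$ says that $\rho(0)=1$. So $aM=1+O(\lambda)$, and $\rho(u)=e^{-ru}(1+O(\lambda))>0$ uniformly in $u\ge0$.

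**The first-order perturbation.** Fix $\lambda$, and let $V$ be $\cos$ or $\sin$. The solution of (3) satisfies

$$Y=X-\epsilon R*V'(Y)=X-\epsilon R*V'(X)+O(\epsilon^2).$$

The remainder is uniform in time, since $R\in L^1$ and $V',V''$ are bounded. Let $\pi_\epsilon$ denote the target. For trigonometric $\phi$, we have $\pi_\epsilon(\phi)=\pi_0(\phi)-\epsilon\operatorname{Cov}_{\pi_0}(\phi,V)+O(\epsilon^2)$. Letting $t\to\infty$ and comparing first-order terms gives

$$
\int_0^\infty R(u)\,\mathbb E[\phi'(Z_0)V'(Z_u)]\,du=\operatorname{Cov}_{\pi_0}(\phi,V),
$$

where $(Z_0,Z_u)$ is centered Gaussian with variances $1/\lambda$ and correlation $\rho(u)$.

By bilinearity we may take $V=e^{ix}$ and $\phi=e^{-i\lambda yx}$. This yields

$$\int_0^\infty\lambda R(u)e^{y\rho(u)}du=\frac{e^y-1}{y}\qquad\text{for all real }y\ne0.$$

Hence $\rho$ maps the signed measure $\lambda R(u)\,du$ to Lebesgue measure on $[0,1]$. In particular, for every $p>0$,

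$$p\int_0^\infty\frac{\lambda R(u)}{\rho(u)}\,\rho(u)^p\,du=1.$$

By (7) and (8), the ratio $\lambda R/\rho$ is bounded and tends to $r/M$ at infinity. Also $p\int\rho^p\,du\to1/r$ as $p\downarrow0$. Hence $M=1$.

This holds for an interval of values of $r$. By the identity theorem, $\Sigma(z)=N(z)+N(-z)$. On the imaginary axis this reads $\hat c=2\operatorname{Re}\hat\nu$, and $\hat c\ge0$ because $c$ is a covariance. ∎

## C Proof of Theorem 3

We shift the noise slightly so that the algorithm stays close to $Y$, and we pay for the shift in relative entropy. Auxiliary processes are used in this way for Markov samplers in [23]. The first lemma uses the known sub-Gaussianity of the score [24].

**Lemma 8.** *For all $t$, $\|\nabla U(Y_t)\|\le2\sqrt{\beta D}$. If $\beta h\le1/64$ and $|t-r|\le h$, then $\|Y_t-Y_r\|\le2\sqrt{hD}$.*

*Proof.* The inequality $U(x-v)\le U(x)-v\cdot\nabla U(x)+\beta|v|^2/2$ gives $\pi(e^{v\cdot\nabla U})\le e^{\beta|v|^2/2}$. Averaging over $v\sim N(0,I/(2\beta))$ gives $\pi(e^{|\nabla U|^2/(4\beta)})\le2^{d/2}$.

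By Theorem 1 and data processing, $\mathrm{KL}(\mathrm{law}(Y_t)\|\pi)\le\mathrm{KL}(\mu_0\|\pi)$. The Donsker–Varadhan inequality now gives the first claim. Since $\nu$ is a probability measure, (3) and (4) give $\|Y_t-Y_r\|\le\sqrt{2hd}+2h\sqrt{\beta D}$, which proves the second. ∎

Define $k_j(t)=\int_{jh}^{(j+1)h}F(t-r)\,dr$. This function vanishes on $[0,jh]$.

**Lemma 9.** *Let $Z$ be independent of $G$. For $j<L$, let $u_j\in\mathbb R^d$ be a function of $Z$ and $G|_{[0,jh]}$. Put $G'=G+\sum_jk_ju_j$ on $[0,T]$. Then*

$$\mathrm{KL}\big(\mathrm{law}(Z,G')\,\big\|\,\mathrm{law}(Z,G)\big)\le\frac{Ah}4\sum_{j<L}\|u_j\|^2 .$$

*Proof.* Let $\mathcal H$ be the Cameron–Martin space of one coordinate of $G$. For $u\in L^2(0,T)$ and a step function $f$ on $[0,T]$, Plancherel's theorem gives

$$
\Big|\int f\,(\nu*u)\,dt\Big|^2\le\frac{|u|_{L^2}^2}{2\pi}\int|\hat f|^2|\hat\nu|^2\,d\omega\le\frac A2\,|u|_{L^2}^2\operatorname{Var}\Big(\int f\,dG\Big).
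$$

Since $\nu*u$ is the derivative of $F*u$, this says that $|F*u|_{\mathcal H}^2\le\frac A2|u|_{L^2}^2$.

Apply Gram–Schmidt in $\mathcal H$ to $k_{L-1},\dots,k_0$, in that order, omitting dependent vectors. This produces orthonormal $e_j$ that vanish on $[0,jh]$, with $k_j\in\operatorname{span}\{e_i:i\ge j\}$. Write $G=G^\perp+\sum_ie_i\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors, independent of $G^\perp$.

The shift replaces $\xi_i$ by $\xi_i+v_i$, where $v_i=\sum_{j\le i}\langle k_j,e_i\rangle_{\mathcal H}\,u_j$. This is a function of $Z$, $G^\perp$ and the $\xi_j$ with $j<i$. By the chain rule, the divergence is $\frac12\sum_i\mathbb E|v_i|^2$. Finally, $\sum_i|v_i|^2$ is the squared Cameron–Martin norm of the shift, which is at most $\frac{Ah}2\sum_j|u_j|^2$. ∎

Let $P_k=\mathbb P(\tau_0<k)$. Let $\mathcal F_r$ be generated by $\theta_0$, $G$, all the fields, and the record of which jobs were applied in each step before $r$.

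**Lemma 10.** *If each $g_j$ is $\mathcal F_j$-measurable, then*

$$Z_l=\sum_{j<l}\big(P_{l-j}-\mathbf 1\{\tau_j<l-j\}\big)g_j\quad\text{satisfies}\quad\|Z_l\|^2\le\bar\tau\max_{j<l}\|g_j\|^2 .$$

*Proof.* For independent delays, put $p_{j,r}=\mathbb P(\tau_j<l-j\mid\mathcal F_r)$. Then

$$Z_l=-\sum_{r<l}\sum_{j\le r}(p_{j,r+1}-p_{j,r})\,g_j.$$

Terms with different $r$ are orthogonal martingale differences. Terms with the same $r$ and different $j$ are centered and independent given $\mathcal F_r$. Hence $\|Z_l\|^2=\sum_jP_{l-j}(1-P_{l-j})\|g_j\|^2$, and $\sum_{k\ge1}(1-P_k)=\mathbb E\tau_0$.

For memoryless workers, $P_k=1-\rho^k$ with $\rho=1-1/W$. Let $\bar g_l$ be the mean of the $W$ gradients in flight in step $l$, and let $g_l^*$ be the one applied. Then

$$Z_{l+1}=\rho Z_l+(\bar g_l-g_l^*).$$

The last term is a martingale difference. Its second moment is at most $\|g_l^*\|^2=W^{-1}\sum_{j\le l}\rho^{l-j}\|g_j\|^2\le\max_{j\le l}\|g_j\|^2$. Finally, $1/(1-\rho^2)\le W=\bar\tau$. ∎

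**Proof of Theorem 3.** The bound is trivial for $\eta>1/8$, so assume $\eta\le1/8$. Then $\gamma:=\beta h\le\eta^2\le1/64$.

*The coupling.* Let $\theta'$ solve (2) with the same start, fields and delays, but with noise $G'=G+\sum_jk_ju_j$. The $u_j$ are defined recursively. Write

$$g_j=\nabla\tilde U_j(\theta'_j)=\nabla U(\theta_j')+n_j,\qquad e_r=\nabla U(Y_r)-\nabla U(\theta'_j)\quad\text{for }r\in[jh,(j+1)h).$$

Let $\bar e_j$ be the average of $e_r$ over this cell, with $\bar e_{-1}=0$. Set

$$N_0=0,\qquad N_{j+1}=(1-\gamma)N_j+n_j,\qquad u_j=-\bar e_{j-1}+\gamma N_j .$$

Then $u_j$ depends on $G$ only through $G|_{[0,jh]}$. The $n_j$ are martingale differences with $\|n_j\|\le\sigma$, so $\|N_j\|\le\sigma/\sqrt\gamma$.

*The distance to $Y$.* Put $f_k=h^{-1}\int_{(k-1)h}^{kh}F$. This sequence is nondecreasing, with $f_0=0$ and $f_k\le1$. Since $\mathcal W_1$ is the $L^1$ distance between distribution functions, $h\sum_k|f_k-P_k|\le m$.

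Sum (2), subtract (3), and use $k_j(lh)=hf_{l-j}$. This gives $\theta'_l-Y_{lh}=E_1+E_2+E_3+E_4$, where

$$
\begin{aligned}
E_1&=\sum_{j<l}\int_{jh}^{(j+1)h}\big(F(lh-r)-f_{l-j-1}\big)e_r\,dr,\\
E_2&=h\sum_{j<l}f_{l-j}(\gamma N_j-n_j)=-h\sum_{j=1}^l(f_{l-j+1}-f_{l-j})N_j,\\
E_3&=h\sum_{j<l}(f_{l-j}-P_{l-j})g_j,\qquad E_4=hZ_l .
\end{aligned}
$$

Let $J=\sqrt\beta\max_{l\le L}\|\theta_l'-Y_{lh}\|$, which is finite by induction on $l$. Lemma 8 gives

$$\|e_r\|\le\sqrt\beta\,(J+2\eta),\qquad\|\nabla U(\theta'_j)\|\le\sqrt\beta\,(2\sqrt D+J).$$

In $E_1$ and $E_2$, the weights have constant sign and total mass at most $h$. In $E_3$ we split off the martingale differences $n_j$. For $E_4$ we use Lemma 10. The results are

$$
\begin{aligned}
\sqrt\beta\|E_1\|&\le\eta^2(J+2\eta),\\
\sqrt\beta\|E_2\|&\le\sigma\sqrt h\le\eta,\\
\sqrt\beta\|E_3\|&\le\beta m(2\sqrt D+J)+\sigma\sqrt{\beta hm}\le3\eta+\eta J,\\
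\sqrt\beta\|E_4\|&\le\beta h\sqrt{\bar\tau}\,(2\sqrt D+J)+\sigma h\sqrt{\beta\bar\tau}\le3\eta+\eta J .
\end{aligned}
$$

Thus $J\le(2\eta+\eta^2)J+7\eta+2\eta^3$, and so $J\le10\eta$. With Lemma 8,

$$|\mathbb E\phi(\theta'_l)-\mathbb E\phi(Y_t)|\le12\eta .$$

*The cost of the shift.* We have $\|u_j\|\le\sqrt\beta(J+2\eta)+\sigma\sqrt\gamma\le13\sqrt\beta\,\eta$. Let $Z$ collect the start, the fields and the delays. Then $\theta_l$ and $\theta'_l$ are the same function of $(Z,G)$ and of $(Z,G')$. Lemma 9 and Pinsker's inequality give

$$|\mathbb E\phi(\theta_l)-\mathbb E\phi(\theta_l')|\le2\sqrt{169A\beta T\eta^2/8}\le10\eta\sqrt{A\beta T}.$$

Adding the two bounds completes the proof. ∎

## D Proof of Corollary 4

Let $Y'$ solve (3) with the same noise, from $Y'_0\sim\pi$ optimally coupled to $Y_0$. By Theorem 1, $Y_t'\sim\pi$. Put $\Delta=Y-Y'$, $f=\nabla U(Y)-\nabla U(Y')$ and $M_t=\int_0^tf$. Then

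$$\Delta_t=\Delta_0-M_t+\int_0^t(1-F(t-r))f_r\,dr.$$

The integral of $1-F$ over $[0,\infty)$ is the mean $s$ of $\nu$. Young's inequality and the cocoercivity bound $|f|^2\le\beta\,\Delta\cdot f$ give

$$
\int_0^T\Delta\cdot f\le\Delta_0\cdot M_T-\tfrac12|M_T|^2+s\int_0^T|f|^2\le\tfrac12|\Delta_0|^2+\tfrac12\int_0^T\Delta\cdot f .
$$

By strong convexity, $\alpha\int_0^T|\Delta|^2\le|\Delta_0|^2$. By Cauchy–Schwarz, the time average of $\mathbb E\phi(Y_t)$ is within $\sqrt{\beta/(\alpha T)}\,\mathcal W_2(\mu_0,\pi)$ of $\bar\phi$. Now average Theorem 3 over $t\in[0,T]$. ∎

## E Proof of Theorem 5

Center the target, which is allowed since $a(1)=0$, and diagonalize its Hessian. The law of $\zeta$ is invariant under rotations. Let $M$ be the spectral measure of one noise coordinate, on the unit circle. In an eigendirection with $x=h\lambda$, the stationary solution is centered Gaussian with variance $h\int|a+xb|^{-2}dM$. We therefore need a finite nonnegative measure $M$, invariant under conjugation, such that

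$$
\int\frac{M(dz)}{|a(z)+xb(z)|^2}=\frac1x\qquad\text{for all }x\in\Omega\cap\mathbb R. \tag{9}
$$

Here $\Omega$ is the set of $w\in\mathbb C$ for which all roots of $a+wb$ lie in the open unit disc. We may assume that $\Omega\cap\mathbb R\ne\emptyset$.

**The stability region.** The set $\Omega$ is open. It is bounded, because $b\neq0$ and monic polynomials of degree $k$ with roots in the disc have bounded coefficients. It does not meet $(-\infty,0]$: for such $w$, the real polynomial $a+wb$ is nonpositive at $1$ and so has a root in $[1,\infty)$.

**Sweeping a line charge onto the boundary.** For $y=(u,v)\in\mathbb R\times\mathbb R^3$, put $w(y)=u+i|v|$. Let $\Omega^*=w^{-1}(\Omega)$, a bounded open subset of $\mathbb R^4$. For real $x\in\Omega$, the function

$$y\mapsto|w(y)-x|^{-2}=|y-(x,0)|^{-2}$$

is the Newtonian kernel of $\mathbb R^4$. It is harmonic away from $(x,0)$, bounded outside $\Omega^*$, and zero at infinity.

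Start a Brownian motion $B$ at $(-t,0)$ with $t>0$, and let $H$ be its hitting time of the closure of $\Omega^*$. Optional stopping and transience give

$$(x+t)^{-2}=\mathbb E_t\big[|w(B_H)-x|^{-2};\,H<\infty\big].$$

Define $\mu=\int_0^\infty\mathbb P_t(w(B_H)\in\cdot\,,\,H<\infty)\,dt$. This is a nonnegative measure on $\partial\Omega$ that does not depend on $x$. Integrating over $t$ gives

$$
\int\frac{\mu(dw)}{|w-x|^2}=\int_0^\infty\frac{dt}{(x+t)^2}=\frac1x . \tag{10}
$$

Since $\partial\Omega$ is bounded, (10) also shows that $\mu$ is finite.

**From the boundary to frequencies.** For $w\in\partial\Omega$, continuity of roots shows that $a+wb$ has a root on the unit circle. Let $z(w)$ be the one with least argument in $[0,2\pi)$. We have $b(z(w))\ne0$, since a common root of $a$ and $b$ on the circle would make $\Omega$ empty. Moreover,

$$a(z(w))+xb(z(w))=(x-w)\,b(z(w)).$$

Let $M$ be the image of $|b(z(w))|^2\mu(dw)$ under $w\mapsto z(w)$, averaged with its conjugate. Then (10) is exactly (9).

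**Ergodicity and convergence.** Each level set of $w(\cdot)$ is a point or a two-sphere, and so is polar in $\mathbb R^4$. Hence $\mu$ has no atoms. The map $w\mapsto z(w)$ is injective, because $w=-a(z)/b(z)$, so $M$ has no atoms either. A stationary Gaussian sequence with atomless spectral measure is weakly mixing (Maruyama's theorem), and so is a finite product of such sequences. The stationary solution is therefore ergodic. Finally, the difference of two solutions of (5) solves the centered noiseless recursion. ∎

## F Proof of Theorem 6

Put $n=2\tau+1$.

**(i)** Let $P(z)=z^{\tau+1}-z^\tau+x$. By (9), we must show that $|1+z^n|^2/(2|P|^2)$ has mean $1/x$ on the unit circle.

On the circle, $P+z^n\bar P=x(1+z^n)$. The number $E=z^n\bar P/P$ has modulus one, so $|1+E|^2=2\operatorname{Re}(1+E)$. Since $1+E=x(1+z^n)/P$, this says that

$$\frac{|1+z^n|^2}{2|P|^2}=\frac1x\operatorname{Re}\frac{1+z^n}{P}.$$

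By stability, $1/P$ has a Laurent expansion on $|z|\ge1$, which begins

$$1/P=z^{-\tau-1}\big(1+z^{-1}+\dots+z^{-\tau}+O(z^{-\tau-1})\big).$$

So the constant term of $(1+z^n)/P$ is $1$, as required.

**(ii)** We combine the Poisson equation method [25, 1] with a virtual iterate [26]. Lift the process to $\mathbb R^d$ and put $s=nh$. We may assume $s\le1\le Lh$, since otherwise the bounds are trivial.

Call a sequence *$\delta$-small* if its average over $l<L$ has mean $O(\delta+\frac1{Lh})$ and second moment $O(\delta^2+\frac1{Lh})$. For a bounded sequence, this property is unaffected by dropping $2n$ terms or shifting the index by $2n$, because $n/L\le1/(Lh)$. We must show that $\phi(\theta_l)-\bar\phi$ is $(h+s^2)$-small.

*Step 1: the virtual iterate.* Define

$$P_l=h\sum_{j=l-\tau}^{l-1}g_j,\qquad\Xi_l=\sqrt{h/2}\sum_{j=l-n}^{l-1}\xi_j,\qquad y_l=\theta_l-P_l+\Xi_l .$$

Then (6) becomes $y_{l+1}=y_l-hg_l+\sqrt{2h}\,\xi_l$. Let $\mathcal F_l$ be generated by $\theta_0$ and the noises and fields of index below $l$. For smooth $\psi$, put

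$$\mathcal A\psi(y,\theta)=\Delta\psi(y)-\nabla\psi(y)\cdot\nabla U(\theta).$$

By Taylor's formula, $\psi(y_{l+1})-\psi(y_l)$ equals $h\mathcal A\psi(y_l,\theta_l)+O(h^2)$ plus a martingale difference of second moment $O(h)$. Summing over $l$ shows that $\mathcal A\psi(y_l,\theta_l)$ is $h$-small.

*Step 2: a local expansion.* Let $\Phi(y,\theta)$ be smooth and vanish on the diagonal. Put

$$a(y)=\nabla_\theta\Phi(y,y),\qquad B(y)=\nabla^2_\theta\Phi(y,y),\qquad r_\Phi=\tfrac12a\cdot\nabla U-\operatorname{div}a+\tfrac14\operatorname{tr}B .$$

We claim that for $l\ge2n$,

$$
\mathbb E[\Phi(y_l,\theta_l)\mid\mathcal F_{l-2n}]=s\,r_\Phi(y_{l-2n})+O(s^2+h). \tag{11}
$$

In proving (11), all expectations and norms are conditional on $\mathcal F_{l-2n}$. Write $y=y_{l-n}$, $P=P_l$, $\Xi=\Xi_l$ and $Q=h\sum_{j=l-n}^{l-1}g_j$. Then

$$y_l=y+2\Xi-Q,\qquad\theta_l-y_l=P-\Xi .$$

Here $|P|,|Q|=O(s)$, and $\Xi\sim N(0,\frac s2I)$ is independent of $\mathcal F_{l-n}$. Taylor's formula at $y$ gives

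$$
\Phi(y_l,\theta_l)=a\cdot(P-\Xi)-2\,\Xi^\top(\nabla a)\,\Xi+\tfrac12\Xi^\top B\,\Xi+C_3+C_2+O(s^2+|\Xi|^4).
$$

The term $C_3$ is cubic in $\Xi$, and $C_2$ is bilinear in $\Xi$ and $(P,Q)$. All coefficients are bounded functions of $y$. The terms $a\cdot\Xi$ and $C_3$ have mean zero.

For $l-n\le j<l$, each of $y$ and $\theta_j$ equals $y_{l-2n}$, plus a centered Gaussian vector of variance $O(s)$, plus $O(s)$. This has three consequences.

- The two quadratic terms have mean $s(-\operatorname{div}a+\frac14\operatorname{tr}B)(y_{l-2n})+O(s^2)$.
- We have $\mathbb E[a(y)\cdot g_j]=\mathbb E[a(y)\cdot\nabla U(\theta_j)]=(a\cdot\nabla U)(y_{l-2n})+O(s)$. Since $\tau h=(s-h)/2$, the term $a\cdot P$ has mean $\frac s2(a\cdot\nabla U)(y_{l-2n})+O(s^2+h)$.
- The vectors $P-\tau h\nabla U(y)$ and $Q-s\nabla U(y)$ have norm $O(s^{3/2}+\sqrt{sh})$. Replacing $P$ and $Q$ by these functions of $y$ gives $C_2$ mean zero. Hence $\mathbb EC_2=O(s^2+s\sqrt h)=O(s^2+h)$.

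This proves (11). The differences between $\Phi(y_l,\theta_l)$ and its conditional mean are bounded, centered, and uncorrelated at lags of at least $2n$. They are therefore $0$-small. We conclude that

$$\Phi(y_l,\theta_l)-s\,r_\Phi(y_l)\ \text{ is }(h+s^2)\text{-small.} \tag{12}$$

*Step 3: cancellation.* Let $\mathcal L=\Delta-\nabla U\cdot\nabla$, and let $\psi$ be a smooth solution of $\mathcal L\psi=\phi-\bar\phi$. Take $\Phi(y,\theta)=\phi(\theta)-\bar\phi-\mathcal A\psi(y,\theta)$. Differentiating the Poisson equation gives

$$a=\nabla\phi+\nabla^2U\,\nabla\psi=\mathcal L\nabla\psi,\qquad\operatorname{tr}B=\operatorname{div}a-\nabla^2U:\nabla^2\psi .$$

Put $I=-\pi(\nabla^2U:\nabla^2\psi)$. Integration by parts gives $\pi(\operatorname{div}a)=\pi(a\cdot\nabla U)=I$, and so $\pi(\operatorname{tr}B)=2I$. Therefore

$$\pi(r_\Phi)=I/2-I+I/2=0.$$

We can thus solve $\mathcal L\psi_1=r_\Phi$. Apply (12) to the function $r_\Phi(y)-\mathcal A\psi_1(y,\theta)$, which vanishes on the diagonal. Together with Step 1, this shows that $r_\Phi(y_l)$ is $s$-small. Hence $s\,r_\Phi(y_l)$ is $s^2$-small. By (12) and Step 1 again, $\phi(\theta_l)-\bar\phi=\Phi(y_l,\theta_l)+\mathcal A\psi(y_l,\theta_l)$ is $(h+s^2)$-small. ∎

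## G Proof of Corollary 7

Let $\nu$ be exponential with mean $s=Wh$. The process $v$ in Algorithm 1 has covariance $s^{-1}e^{-|t|/s}I$, so its integral is the matched noise. We may take $A=1$.

The delay $\tau_0$ has the law of $\lfloor E/h\rfloor$, where $E$ is exponential with mean $-h/\log(1-1/W)\in[s-h,s]$, read as $0$ when $W=1$. Hence $m\le2h$ and

$$\eta\le3\sqrt{h(1+\beta s)(\beta D+\sigma^2)}.$$

Theorem 3 now gives the second term of each bound.

For the first term, (3) becomes $\dot Y=V$ and $s\,dV=-(V+\nabla U(Y))\,dt+\sqrt2\,dB$. In the time $t'=t/\sqrt s$, the pair $(Y,\sqrt sV)$ is the kinetic Langevin diffusion with friction $s^{-1/2}$. Its initial velocity is standard Gaussian and independent of $Y_0$. Let $\mathrm{KL}_{t'}$ be its relative entropy with respect to equilibrium.

**(i)** We use [20, Lemma 5], which adapts [19, Proposition 1]. Suppose that $\nabla U$ is $\beta'$-Lipschitz, that the log-Sobolev inequality holds, and that the friction is $2\sqrt{2\beta'}$. For our initial velocity, that lemma gives

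$$\mathrm{KL}_{t'}\le\Big(\mathrm{KL}(\mu_0\|\pi)+\frac{\mathrm{FI}(\mu_0\|\pi)}{4\beta'}\Big)\exp\Big(-\frac{\alpha t'}{10\sqrt{2\beta'}}\Big).$$

Take $\beta'=1/(8s)\ge\beta$. Then $\mathrm{KL}(\mathrm{law}(Y_T)\|\pi)\le H_0e^{-\alpha T/5}$.

**(ii)** We use [21, Theorem 2.3], whose convexity and growth assumptions hold here. For friction $\Gamma\sqrt\alpha$ and $0<\vartheta\le\min\{\Gamma/12,1/(4\Gamma)\}$, it gives

$$\mathrm{KL}_{t'}\le\frac{1+\vartheta}{1-\vartheta}\exp\Big(-\frac{\vartheta\sqrt\alpha\,t'}{2(1+\vartheta)}\Big)\mathrm{KL}_0 .$$

Take $\Gamma=(\alpha s)^{-1/2}\ge1$ and $\vartheta=1/(12\Gamma)$. Then $\mathrm{KL}(\mathrm{law}(Y_T)\|\pi)\le\frac{13}{11}H_0e^{-\alpha T/26}$.

Pinsker's inequality completes both cases. ∎
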